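# Outcome Weighted Learning Attains the Minimax Regret for Every Trial Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning estimates an individualized treatment rule with a weighted support vector machine. Zhao, Zeng, Rush & Kosorok (2012) bounded its regret under a geometric noise condition, for bounded rewards and a constant randomization probability. In this paper, we determine the minimax regret under geometric noise separately for every covariate distribution and every known assignment mechanism. The characterization holds at every sample size, with constants that do not depend on the design, and the rewards need only a moment of order greater than one. Outcome weighted learning with a Gaussian kernel attains this regret without logarithmic loss, and so does a version tuned entirely from the data. The main tool is a finite sample bound that is valid for all penalties and bandwidths. We derive explicit rates for low-dimensional covariates, heavy tails and weak overlap.

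**Keywords:** Individualized Treatment Rule; Weighted Support Vector Machine; Geometric Noise; Risk Bound; Minimax Regret; Overlap; Adaptation

## 1. INTRODUCTION

Patients with the same diagnosis often respond differently to the same therapy, and a randomized trial can be used to learn who should receive which treatment. The quality of an estimated individualized treatment rule (ITR) is measured by its regret, the expected outcome lost relative to the best rule. The attainable regret depends on the trial. Prognostic variables may be discrete, collinear or long-tailed. Some patients may rarely be assigned to one of the arms, and outcomes such as cost may have heavy tails. A single worst-case rate does not reflect these differences.

Zhao, Zeng, Rush & Kosorok (2012), henceforth ZZRK, introduced outcome weighted learning (OWL). Their main risk bound, Theorem 3.4 of that paper, concerns the Gaussian kernel, $d$ covariates and geometric noise exponent $q$. It yields the rates $n^{-a}$ with $a<\max\{q/(2q+2),\,q/(3q+1)\}$. For unweighted classification, Steinwart & Scovel (2007) had obtained every exponent below $q/(2q+1)$. For OWL with bounded weights and covariates, the rate $n^{-q/(2q+1)}$ follows from Theorem 3.2 and equation (3) of Wang (2026). Hamm & Steinwart (2021) obtain the classification rate $n^{-qd/(2qd+d_0)}$, up to logarithms, when the covariates lie in a set of box-counting dimension $d_0$. Steinwart & Christmann (2008, Chapter 8) allow unbounded covariates at some cost in the exponent. We quote these rates without the additional Tsybakov condition, which the ZZRK bound does not assume. They are all derived from the excess hinge risk, and they do not identify the best regret attainable under a given design.

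In this paper, we identify that regret and show that OWL attains it. We associate with each design an explicit function $\mathcal E_n(\sigma)$ and prove that the minimax regret has the order of
$$\inf_{\sigma\in\{1,2,4,\ldots\}}\{\sigma^{-qd}+\mathcal E_n(\sigma)\}.$$
The covariate distribution is arbitrary, and the assignment probabilities need not be bounded away from zero or one. In the setting of ZZRK this quantity is at most of order $n^{-q/(2q+1)}$, and it can be polynomially smaller even when the covariates have full support.

Several ingredients have precedents. Vert & Vert (2006) proved consistency of Gaussian support vector machines whose normalized penalty does not vanish. A heavily penalized support vector machine is known to reduce to a kernel averaging rule (see van Rooyen, Menon & Williamson 2015), and the analysis of such rules by covering arguments is classical (Devroye, Györfi & Lugosi 1996, Chapter 10). Sums of the form $\sum_j\min\{p_j,(p_j/n)^{1/2}\}$, a special case of $\mathcal E_n$, arise in classification on finite alphabets (Jiao et al. 2017). Related variational quantities describe off-policy evaluation for a fixed assignment mechanism (Ma et al. 2021; Mou et al. 2023). The new step in our upper bound is to divide the covariate space according to whether the fitted function can reach the margin, and to control the interaction between the two regions.

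Section 2 describes the estimator and its tuning. Section 3 gives the risk bound, the minimax characterization and the adaptation result. Section 4 computes rates for particular designs, and Section 5 discusses open questions. The Appendix contains the proofs.

## 2. METHODOLOGY

### 2.1 Treatment Rules and Designs

We observe $n$ independent copies of $(X,A,R)\sim P$, with covariates $X\in\mathbb R^d$, treatment $A\in\{-1,1\}$ and reward $R\in\mathbb R$. The probability $\pi(x)=P(A=1\mid X=x)\in(0,1)$ is known. We call $(P_X,\pi)$ the *design* and write $\pi_*=\min(\pi,1-\pi)$. Throughout, the reward is scaled so that
$$E(|R|^p\mid X,A)\le 1\quad\text{for some }p\in(1,2],\tag{2.1}$$
and $p'=p/(p-1)$.

Let $\mu_a(x)=E(R\mid X=x,A=a)$ and fix a Borel version of $\delta=\mu_1-\mu_{-1}$. An ITR $\mathcal D$ has value $\mathcal V(\mathcal D)=E\mu_{\mathcal D(X)}(X)$. The value is maximized by $\mathcal D^*=\operatorname{sign}\delta$, where $\operatorname{sign}0=-1$. The signed weight
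$$Z=\frac{AR}{A\pi(X)+(1-A)/2}$$
satisfies
$$E(Z\mid X)=\delta(X),\qquad E(|Z|\mid X)\le2,\qquad E(|Z|^p\mid X)\le2\pi_*(X)^{1-p}.\tag{2.2}$$
The regret of a decision function $f$ is
$$\operatorname{Reg}(f)=\mathcal V(\mathcal D^*)-\mathcal V(\operatorname{sign}f)=E\big[|\delta(X)|\,I\{\operatorname{sign}f(X)\ne\mathcal D^*(X)\}\big].$$
It also equals $\tfrac12E[Z\{\mathcal D^*(X)-\operatorname{sign}f(X)\}]$.

### 2.2 Outcome Weighted Learning

Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $k(x,y)=\exp(-\sigma^2\|x-y\|^2)$. Write $\phi(t)=(1-t)^+$, $Y=\operatorname{sign}Z$, and $\mathbb P_n$ for the empirical measure. The OWL estimator is
$$\hat f_{\lambda,\sigma}=\operatorname*{argmin}_{f\in\mathcal H_k}\ \mathbb P_n\{|Z|\phi(Yf(X))\}+\lambda\|f\|_k^2.\tag{2.3}$$
For $R\ge0$ this is the estimator in the ZZRK bound. A negative reward reverses the label, as in Liu et al. (2018). The optimality condition for (2.3) is
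$$\hat f_{\lambda,\sigma}=\frac1{2\lambda n}\sum_{i=1}^n\theta_iZ_ik(X_i,\cdot),\qquad-\theta_i\in\partial\phi\{Y_i\hat f_{\lambda,\sigma}(X_i)\}.\tag{2.4}$$
Thus $0\le\theta_i\le1$, and $\theta_i=1$ whenever $|\hat f_{\lambda,\sigma}(X_i)|<1$. If $\lambda>\mathbb P_n|Z|/2$, every $\theta_i$ equals one and the rule is the sign of a kernel average.

### 2.3 Data-Driven Tuning

For $n\ge3$, take three disjoint parts of the sample, each of size $m=\lfloor n/3\rfloor$, and put $J=\lceil\log^2n\rceil$. Let $\mathcal Q_\sigma$ be the partition of $\mathbb R^d$ into the cubes $\sigma^{-1}(z+[0,1)^d)$, $z\in\mathbb Z^d$.

1. From the first part, compute
$$\hat s_j=\frac1m\sum_{Q\in\mathcal Q_{2^j}}\Big(\sum_{i:X_i\in Q}Z_i^2\Big)^{1/2},\qquad0\le j\le J.$$
For $1\le l\le J$, set $j_l=\max\{j\le J:\hat s_j\le2^l\hat s_0\}$.
2. On the second part, let $f_l$ solve (2.3) with $\sigma=2^{j_l}$ and any $\lambda$ exceeding half the average of $|Z|$ in that part.
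3. Choose $\hat l$ to maximize the average of $Z\operatorname{sign}f_l(X)$ over the third part minus $2^l\hat s_0$. Return $\tilde f=f_{\hat l}$.

Step 1 keeps one bandwidth for each doubling of the estimated stochastic error. The procedure uses no knowledge of $P_X$, $p$, $q$ or the scale of the rewards.

## 3. THEORETICAL RESULTS

We first bound the regret of OWL for arbitrary tuning parameters. We then show that, with suitable tuning, no method improves on this bound under any design.

### 3.1 Notation

Let $\mathcal X^\pm=\{x:\pm\delta(x)>0\}$. Put $\Delta(x)=\operatorname{dist}(x,\mathcal X^\mp)$ for $x\in\mathcal X^\pm$ and $\Delta(x)=0$ otherwise, with $\operatorname{dist}(x,\emptyset)=\infty$. Define
$$G(\sigma)=E\big[|\delta(X)|\exp\{-\sigma^2\Delta(X)^2\}\big].$$
The geometric noise condition with exponent $q>0$ and constant $K>0$ is
$$G(\sigma)\le K\sigma^{-qd}\quad\text{for all }\sigma>0.\tag{3.1}$$
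ZZRK state this condition with $2|\delta|/(\mu_1+\mu_{-1})$ in place of $|\delta|$. For nonnegative rewards satisfying (2.1), their version implies (3.1).

For a Borel set $B$, define
$$e_n(B)=\sup\Big\{\int_Bg\,dP_X:\ 0\le g\le1,\ \ n\int_B\pi_*g^{p'}dP_X\le1\Big\},\qquad\mathcal E_n(\sigma)=\sum_{Q\in\mathcal Q_\sigma}e_n(Q).\tag{3.2}$$
The quantity $e_n(B)$ measures the largest total treatment effect on $B$ that can escape detection. It is monotone and countably subadditive in $B$, and $\mathcal E_n\le1$. If $\pi_*\ge\pi_0$ on $B$, Hölder's inequality gives
$$e_n(B)\le P_X(B)\min\big[1,\{n\pi_0P_X(B)\}^{-1/p'}\big].\tag{3.3}$$
If $\pi_*\le\pi_0$ on $B$, a constant $g$ gives the reverse inequality. In particular, $\mathcal E_n(\sigma)\ge e_n(\mathbb R^d)\ge1/n$.

Finally, let $w_Q=E\exp\{-\sigma^2\operatorname{dist}(X,Q)^2/2\}$ and
$$N(\lambda,\sigma)=\#\{Q\in\mathcal Q_\sigma:w_Q>\lambda/2\}.$$

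### 3.2 A Risk Bound for All Tuning Parameters

**Theorem 3.1**—*There is a constant $C$, depending only on $d$ and $p$, such that for every $P$ satisfying (2.1), every $n\ge1$ and all $\lambda,\sigma>0$,*
$$E\operatorname{Reg}(\hat f_{\lambda,\sigma})\le C\varepsilon,\qquad\varepsilon=G(\sigma/2)+\lambda N(\lambda,\sigma)+\sum_{Q\in\mathcal Q_\sigma}e_n(Q)\log^{d/2}\Big(2+\frac{e_n(Q)}\lambda\Big).$$
*If also $|Z|\le W$ for a constant $W$, then for every $\tau>0$,*
$$\Pr\big\{\operatorname{Reg}(\hat f_{\lambda,\sigma})\le C(\varepsilon+W\sqrt{\tau/n})\big\}\ge1-e^{-\tau}.$$

The three terms of $\varepsilon$ are the smoothing bias, the cost of the penalty and the stochastic error. The penalty is charged only on cubes with enough mass nearby for the fitted function to reach the margin. Its cost vanishes when $\lambda\ge2$, so the regret can tend to zero while the excess hinge risk does not.

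To prove the theorem, we use (2.4) directly on cubes where the fitted function cannot reach the margin. On the remaining cubes, we subtract the contribution of all other observations and compare hinge risks in the resulting smaller problem. The interaction between the two regions costs a constant multiple of $\lambda$ for each cube of the second kind.

The ZZRK bound follows in a sharper form. Bounded covariates are implicit in that bound through its use of Steinwart & Scovel (2007).

**Corollary 3.2**—*Assume (2.1) and (3.1), with $\|X\|\le M$ and $\pi_*\ge\pi_0>0$. For $0<\lambda\le1$ and $\sigma=\lambda^{-1/\{(q+1)d\}}$,*
$$\varepsilon\le C\{\lambda^{q/(q+1)}+(n\lambda)^{1-p}\},$$
*where $C$ depends only on $d,p,q,K,M$ and $\pi_0$.*

For bounded rewards we take $p=2$ and obtain the high-probability bound $C\{\lambda^{q/(q+1)}+(n\lambda)^{-1}+\sqrt{\tau/n}\}$. For $1/n\le\lambda\le1$, the first term of the ZZRK bound is at least $(n\lambda)^{-1}$. Its other two terms are $\lambda^{-q/(q+1)}\tau/n$ and $\lambda^{q/(q+1)}$, whose sum is at least $2\sqrt{\tau/n}$. In expectation, this bounded case agrees with Wang (2026).

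### 3.3 The Minimax Regret for Every Design

Fix a design, and let $\mathcal P$ consist of all distributions with this design that satisfy (2.1) and (3.1). Call $\sigma$ *dyadic* if $\sigma\in\{1,2,4,\ldots\}$, and define
$$\sigma_n=\min\{\sigma\text{ dyadic}:\sigma^{-qd}\le\mathcal E_n(\sigma)\},\qquad\rho_n=\sigma_n^{-qd}.$$
Subadditivity and monotonicity give $\mathcal E_n(\sigma)\le\mathcal E_n(2\sigma)\le2^d\mathcal E_n(\sigma)$. Hence
$$\rho_n\le\mathcal E_n(\sigma_n)\le2^{(q+1)d}\rho_n.\tag{3.4}$$
Comparing any dyadic $\sigma$ with $\sigma_n$ also gives
$$2^{-(q+1)d}\min\{\sigma^{-qd},\mathcal E_n(\sigma)\}\le\rho_n\le\max\{\sigma^{-qd},\mathcal E_n(\sigma)\}.\tag{3.5}$$
Thus $\rho_n$ has the order of the infimum in the Introduction.

**Theorem 3.3**—*There are constants $c,C>0$, depending only on $d,p,q$ and $K$, such that the following hold for every design and every $n\ge1$.*

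*(a) Every estimator $\hat f$, including one that knows $P_X$, satisfies $\sup_{P\in\mathcal P}E\operatorname{Reg}(\hat f)\ge c\rho_n$.*

*(b) For every $\lambda\ge2$, $\ \sup_{P\in\mathcal P}E\operatorname{Reg}(\hat f_{\lambda,\sigma_n})\le C\rho_n$.*

*(c) For every $0<\lambda\le1/n$, $\ \sup_{P\in\mathcal P}E\operatorname{Reg}(\hat f_{\lambda,\sigma_n})\le C\rho_n\log^{d/2}(2+1/\lambda)$.*

Parts (a) and (b) show that the minimax regret is of exact order $\rho_n$. Part (c) shows that the conventional small penalty $\lambda=1/n$ loses at most a factor of order $\log^{d/2}(n+2)$. Neither upper bound requires trimming the weights or truncating the rewards, even when $Z$ has infinite variance.

The distributions used in (a) have $R\ge0$ and $\mu_1+\mu_{-1}\ge7/8$, and for $p=2$ the rewards can be binary. The lower bound therefore also holds under the reward and noise assumptions of ZZRK.

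### 3.4 Adaptation

The choice $\sigma_n$ depends on $P_X$, $p$ and $q$. Not knowing them costs only a constant factor.

**Theorem 3.4**—*For every $P$ satisfying (2.1) and every $n\ge3$, the estimator of Section 2.3 satisfies*
$$E\operatorname{Reg}(\tilde f)\le C\min_{0\le j\le J}\{G(2^{j-1})+\mathcal E_n(2^j)\},$$
*where $C$ depends only on $d$ and $p$. Consequently, $\sup_{P\in\mathcal P}E\operatorname{Reg}(\tilde f)\le C'\rho_n$ for every design, where $C'$ depends only on $d,p,q$ and $K$.*

A union bound over all $J+1$ bandwidths would introduce a factor $\sqrt{\log J}$ in the validation error. We avoid it because the penalties attached to the retained bandwidths grow geometrically.

## 4. RATES FOR PARTICULAR DESIGNS

Our first example concerns the effective dimension of the covariates.

**Corollary 4.1**—*Let $p=2$ and $\pi_*\ge\pi_0>0$. If $\sum_{Q\in\mathcal Q_\sigma}P_X(Q)^{1/2}\le M\sigma^{d_0/2}$ for all dyadic $\sigma$, then*
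$$\rho_n\le Cn^{-qd/(2qd+d_0)}.$$
*If $\max_{Q\in\mathcal Q_\sigma}P_X(Q)\le M\sigma^{-d_0}$ for all dyadic $\sigma$, then $\rho_n\ge cn^{-qd/(2qd+d_0)}$. The constants do not depend on $n$.*

By the Cauchy–Schwarz inequality, the first condition holds when the support meets $O(\sigma^{d_0})$ cubes. This gives the rate of Hamm & Steinwart (2021) quoted above without its logarithms.

The condition is strictly weaker than a box-counting bound. Suppose that the binary digits of the coordinates of $X\in[0,1]^d$ are independent Bernoulli($\vartheta$) variables, with $\vartheta\in(0,1)\setminus\{1/2\}$. The support is the whole cube, yet the condition holds with $d_0=2d\log_2(\sqrt\vartheta+\sqrt{1-\vartheta})<d$. The regret is then polynomially smaller than the bounds quoted in the Introduction.

The second example combines heavy-tailed rewards, heavy-tailed covariates and weak overlap. For $\alpha,\gamma\in(0,\infty]$ and $M\ge2\sqrt d$, consider designs satisfying
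$$P(\|X\|>Mv^{-1/\alpha})\le v,\qquad P\{\pi_*(X)<v^{1/\gamma}/M\}\le v,\qquad0<v\le1.\tag{4.1}$$
Here $\alpha=\infty$ corresponds to bounded covariates and $\gamma=\infty$ to uniform overlap.

**Corollary 4.2**—*Let $r_0=1+d/\alpha+1/\gamma$, suppose that $r_0\ne p'$, and put $r=\max(r_0,p')$. The supremum of $\rho_n$ over designs satisfying (4.1) is of exact order $n^{-q/(rq+1)}$.*

With $p=2$, the rate $n^{-q/(2q+1)}$ is therefore retained whenever $d/\alpha+1/\gamma<1$. This covers Gaussian covariates with a logistic assignment probability, where both the covariates and the weights are unbounded. When $d/\alpha+1/\gamma>1$, every method is polynomially slower in the worst case.

## 5. DISCUSSION

Under geometric noise, the design affects the attainable regret only through $\mathcal E_n$, and a single procedure attains that regret for all designs. Subtracting a fixed function of $X$ from $R$ leaves $\delta$ unchanged. The upper bounds therefore also apply to (2.3) with residual weights, when (2.1) is imposed on the residuals.

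Several questions remain. Optimality up to constants for *every* design is proved for large penalties, where OWL acts as a kernel averaging rule. We do not know whether the logarithm in Theorem 3.3(c) is necessary. We have not tracked the dependence of the constants on $d$. We also do not treat unknown assignment probabilities, or the faster rates available under a Tsybakov or separation condition. A characterization for every design under those conditions would be of interest.

## APPENDIX A. PROOFS

We write $I_B=I(X\in B)$ and $[t]=\max\{-1,\min(t,1)\}$. As an operator, $P$ integrates over a new observation with the sample held fixed. The constant $C$ may change from line to line. We abbreviate van der Vaart & Wellner (1996) as VW.

### Preliminary Lemmas

Let $S(B)=n^{-1}(\sum_{i:X_i\in B}Z_i^2)^{1/2}$.

**Lemma A.1**—*Every Borel set $B$ has a nonrandom Borel subset $T$ with*
$$E(|Z|I_{B\setminus T})\le2e_n(B),\qquad\{ES(T)^p\}^{1/p}\le2e_n(B).$$
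*In particular, $ES(B)\le4e_n(B)$.*

*Proof.* If $n\int_B\pi_*dP_X\le1$, then $e_n(B)=P_X(B)$ and we take $T=\emptyset$. Otherwise put $g_t=\min\{1,(t/\pi_*)^{p-1}\}$. By continuity, there is $t\in(0,1)$ with $n\int_B\pi_*g_t^{p'}dP_X=1$. For $T=B\cap\{\pi_*>t\}$,
$$e_n(B)\ge\int_Bg_t\,dP_X=P_X(B\setminus T)+t^{p-1}\int_T\pi_*^{1-p}dP_X.$$
Together with (2.2), this gives the first bound.

Since $\pi_*g_t^{p'}\le tg_t$, we also have $e_n(B)\ge1/(nt)$. The $\ell_2$ norm is at most the $\ell_p$ norm, so
$$ES(T)^p\le2n^{1-p}\int_T\pi_*^{1-p}dP_X\le2(nt)^{1-p}e_n(B)\le2e_n(B)^p.$$
Finally, $S(B)\le S(T)+\mathbb P_n(|Z|I_{B\setminus T})$. ∎

For a class $\mathcal G$ of functions from $B$ to $[-1,1]$ that is separable in the supremum norm, let
$$\mathcal I(\mathcal G)=\int_0^1\sup_\nu\sqrt{1+\log\mathcal N(\mathcal G,t,L_2(\nu))}\,dt.$$
Here $\mathcal N$ is the covering number, and $\nu$ ranges over finitely supported probability measures on $B$.

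**Lemma A.2**—*For $V\in\{Z,|Z|\}$ and $1\le r\le2$,*
$$\Big\|\sup_{g\in\mathcal G}|(\mathbb P_n-P)(VgI_B)|\Big\|_{L_r}\le C\,\mathcal I(\mathcal G)\,\|S(B)\|_{L_r}.$$

*Proof.* Symmetrize with Rademacher signs (VW, Lemma 2.3.1). Given the data, the symmetrized process is sub-Gaussian for the metric $S(B)\|\cdot\|_{L_2(\nu)}$, where $\nu$ puts mass proportional to $Z_i^2$ on each $X_i\in B$. Dudley's entropy bound (VW, Corollary 2.2.5) bounds the conditional $L_2$ norm of its supremum by $C\mathcal I(\mathcal G)S(B)$. Now integrate over the data. ∎

For the next lemma take $\sigma=1$, and define
$$\kappa_Q(x)=e^{-\operatorname{dist}(x,Q)^2/2},\qquad a_{QQ'}=e^{-\operatorname{dist}(Q,Q')^2/2}.$$
We repeatedly use
$$k(x,y)\le\kappa_Q(x)^2\ \ (y\in Q),\qquad\kappa_Q(x)\le a_{QQ'}\ \ (x\in Q'),\qquad\sum_{Q'}a_{QQ'}^{1/2}\le C.\tag{A.1}$$

Let $\psi(t)$ be the positive multiple of $e^{-2\|t\|^2}$ with unit $L_2(\mathbb R^d)$ norm. Then $k(x,y)=\int\psi(x-t)\psi(y-t)\,dt$. Hence $\mathcal H_k=\{\psi*g:g\in L_2(\mathbb R^d)\}$, and $\|f\|_k$ is the least $L_2$ norm of a representing $g$ (Steinwart & Christmann 2008, Theorem 4.21). Each such $f$ extends to an entire function. With $c_Q$ the center of $Q$, put
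$$\|f\|_Q=\sup\{|f(c_Q+z)|:z\in\mathbb C^d,\ \max_l|z_l|\le1\}.$$

**Lemma A.3**—*There are constants $C_0$ and $C$, depending only on $d$, such that:*

*(i) $\|k(y,\cdot)\|_Q\le C\kappa_Q(y)$;*

*(ii) $\sum_Q\|f\|_Q^2\le C_0\|f\|_k^2$;*

*(iii) for $b>0$, the class $\mathcal G_b=\{[f]|_Q:f\in\mathcal H_k,\ \|f\|_Q\le b\}$ satisfies $\mathcal I(\mathcal G_b)\le C\log^{d/2}(2+b)$.*

*Proof.* For $\max_l|z_l|\le1$,
$$|k(y,c_Q+z)|=\exp(\|\operatorname{Im}z\|^2-\|c_Q+\operatorname{Re}z-y\|^2)\le\exp(d-\|c_Q-y\|^2/2),$$
which proves (i). Squaring gives $|\psi(c_Q+z-t)|\le Ce^{-\|c_Q-t\|^2}$. By Cauchy–Schwarz, $\|\psi*g\|_Q^2\le C\int e^{-\|c_Q-t\|^2}g(t)^2dt$. Summing over $Q$ proves (ii).

For (iii) we use Taylor approximation, as in van der Vaart & van Zanten (2009). By Cauchy's estimates, the Taylor coefficients of $f$ at $c_Q$ are at most $b$ in modulus. Keeping the terms of degree less than $L$ in each coordinate leaves an error of at most $d2^{d-L}b$ on $Q$. This error is at most $t/2$ for some integer $1\le L\le C\{\log(2+b)+\log(1/t)\}$.

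The clipped polynomials form a VC-subgraph class of index at most $L^d+2$ (VW, Lemmas 2.6.15 and 2.6.18). Their log covering number at radius $t/2$ is therefore at most $CL^d\log(2/t)$ (VW, Theorem 2.6.7). Integrating the square root over $t\in(0,1)$ proves (iii). ∎

### Proof of Theorem 3.1

Replacing $X$ by $\sigma X$, we may assume $\sigma=1$. Write $\hat f=\hat f_{\lambda,1}$, $N=N(\lambda,1)$ and $G=G(1/2)$. Define the nonnegative variables
$$\Gamma_Q=\sup_{f\in\mathcal H_k}\Big\{|(\mathbb P_n-P)(Z[f]I_Q)|-\frac{\lambda}{2C_0}\|f\|_Q^2\Big\},$$
$$\Gamma'_Q=\sup_{x\in Q}|(\mathbb P_n-P)\{Zk(X,x)\}|,\qquad\Gamma''_Q=|(\mathbb P_n-P)(|Z|\kappa_Q)|,$$
and let $\Gamma=\sum_Q(\Gamma_Q+\Gamma_Q'+\Gamma_Q'')$. Steps 1–3 prove that, for every sample,
$$\operatorname{Reg}(\hat f)\le C(G+\lambda N+\Gamma).\tag{A.2}$$

*Step 1: heavy and light cubes.* Call $Q$ heavy if $\mathbb P_n(|Z|\kappa_Q)\ge2\lambda$, and light otherwise. Let $h$ be the number of heavy cubes, which is finite by (A.1), and let $H$ be their union. Since $P(|Z|\kappa_Q)\le2w_Q$, a heavy cube with $w_Q\le\lambda/2$ has $\Gamma''_Q\ge\lambda$. Therefore
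$$\lambda h\le\lambda N+\sum_Q\Gamma''_Q.\tag{A.3}$$

By (2.4) and (A.1), $|\hat f|<1$ on light cubes. Thus $\theta_i=1$ whenever $X_i\notin H$. For light $Q$, put $\ell_Q=\mathbb P_n(|Z|\kappa_Q^2I_H)$. Then
$$\sum_{Q\text{ light}}\ell_Q\le\sum_{Q'\text{ heavy}}\ \sum_{Q\text{ light}}a_{QQ'}\,\mathbb P_n(|Z|\kappa_Q)\le C\lambda h.\tag{A.4}$$

*Step 2: regret on light cubes.* For $x$ in a light cube $Q$, (2.4) gives
$$\Big|2\lambda\hat f(x)-\int k(y,x)\delta(y)\,dP_X(y)\Big|\le\Gamma'_Q+\ell_Q.$$
Suppose that $\hat f(x)\le0$ for some $x\in Q\cap\mathcal X^+$. For $y\in Q$ we have $k(y,x)\ge e^{-d}$. For $y\in\mathcal X^-$ we have $\|x-y\|\ge\max\{\Delta(y),\operatorname{dist}(y,Q)\}$, so $k(y,x)\le e^{-\Delta(y)^2/2}\kappa_Q(y)$. It follows that
$$e^{-d}\int_{Q\cap\mathcal X^+}|\delta|\,dP_X\le\int|\delta|e^{-\Delta^2/2}\kappa_Q\,dP_X+\Gamma'_Q+\ell_Q.$$
If there is no such $x$, then $Q\cap\mathcal X^+$ contributes no regret. The argument for $Q\cap\mathcal X^-$ is symmetric. Summing with (A.1) and (A.4), we find that the regret incurred outside $H$ is at most
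$$C\Big(G+\sum_Q\Gamma'_Q+\lambda h\Big).\tag{A.5}$$

*Step 3: regret on heavy cubes.* Write $\hat f=F+u$, where $F$ collects the terms of (2.4) with $X_i\notin H$. Every light cube satisfies $\mathbb P_n(|Z|I_Q)<2\lambda$, so $|F|\le\sum_{Q\text{ light}}\kappa_Q^2$. By (A.4), and by Lemma A.3(i) with (A.1),
$$\mathbb P_n(|ZF|I_H)\le C\lambda h,\qquad\sup_Q\|F\|_Q\le C.\tag{A.6}$$
The same coefficients $\theta_i$ show that zero is a subgradient at $u$ of the convex functional
$$\Phi(v)=\mathbb P_n\{|Z|\,\phi(Y(F+v))\,I_H\}+\lambda\|v\|_k^2.$$
Hence $u$ minimizes $\Phi$.

We construct a comparison function by Gaussian smoothing, following Steinwart & Scovel (2007). Let $s(t)=1$ if $\operatorname{dist}(t,\mathcal X^+)\le\operatorname{dist}(t,\mathcal X^-)$, and $s(t)=-1$ otherwise. Let $U$ be the union of the $N$ cubes with $w_Q>\lambda/2$, and set
$$f_0=\frac{\psi*(s1_U)}{\int\psi}.$$
Then $|f_0|\le1$ and $\|f_0\|_k^2\le CN$. If $\delta(x)\ne0$ and $\|t-x\|<\Delta(x)/2$, then $s(t)=\mathcal D^*(x)$. Bounding the Gaussian mass outside this ball and outside $U$, we obtain for such $x$
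$$|\mathcal D^*(x)-f_0(x)|\le Ce^{-\Delta(x)^2/4}+C\sum_{Q:w_Q\le\lambda/2}\kappa_Q(x)^2.$$
Since $|\delta|\le2$ and $\int_{Q'}\kappa_Q^2\,dP_X\le a_{QQ'}w_Q$, summing over the heavy cubes $Q'$ gives
$$\int_H\delta(\mathcal D^*-f_0)\,dP_X\le C(G+\lambda h).\tag{A.7}$$

We have $\phi(Y\hat f)\ge1-Y[\hat f]$ and $\phi(Y(F+f_0))\le1-Yf_0+|F|$. Thus $\Phi(u)\le\Phi(f_0)$ and (A.6) imply
$$\mathbb P_n\{Z(f_0-[\hat f])I_H\}\le-\lambda\|u\|_k^2+C\lambda(N+h).$$
Because $f_0=[f_0]$, the definition of $\Gamma_Q$, Lemma A.3(ii) and (A.6) give
$$\begin{aligned}(P-\mathbb P_n)\{Z(f_0-[\hat f])I_H\}&\le\sum_{Q\text{ heavy}}\Big\{2\Gamma_Q+\frac\lambda{2C_0}\big(\|f_0\|_Q^2+2\|u\|_Q^2+2\|F\|_Q^2\big)\Big\}\\&\le2\sum_Q\Gamma_Q+\lambda\|u\|_k^2+C\lambda(N+h).\end{aligned}$$
Adding the last two displays and (A.7) yields
$$\int_H\delta(\mathcal D^*-[\hat f])\,dP_X\le C(G+\lambda N+\lambda h)+2\sum_Q\Gamma_Q.$$
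The integrand is nonnegative, and it is at least $|\delta|$ wherever $\operatorname{sign}\hat f\ne\mathcal D^*$. The left side therefore bounds the regret incurred on $H$. Combining this with (A.3) and (A.5) proves (A.2).

*Step 4: expectations.* On a cube $Q'$, the functions $k(\cdot,x)/a_{QQ'}$, $x\in Q$, are bounded by one and are 2-Lipschitz in $x$. Their entropy integral is thus at most $C$. The same bound holds for the single function $\kappa_Q/a_{QQ'}$. Splitting over $Q'$ and applying Lemma A.2 gives $E(\Gamma'_Q+\Gamma''_Q)\le C\sum_{Q'}a_{QQ'}ES(Q')$. By (A.1) and Lemma A.1,
$$E\sum_Q(\Gamma'_Q+\Gamma''_Q)\le C\sum_QES(Q)\le C\sum_Qe_n(Q).\tag{A.8}$$

If $e_n(Q)=0$, then $P_X(Q)=0$ and $\Gamma_Q=0$ almost surely. Otherwise take $T\subset Q$ from Lemma A.1 and put, for $j\ge0$,
$$\eta=e_n(Q)\log^{d/2}\{2+e_n(Q)/\lambda\},\qquad b_j^2=2^j\eta/\lambda,\qquad U_j=\sup_{g\in\mathcal G_{b_j}}|(\mathbb P_n-P)(ZgI_T)|.$$
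Since $\log(2+b_j)\le C(j+1)\log\{2+e_n(Q)/\lambda\}$, Lemmas A.1–A.3 give $\|U_j\|_{L_p}\le C(j+1)^{d/2}\eta$. Separating the ranges $\|f\|_Q\le b_0$ and $b_{j-1}<\|f\|_Q\le b_j$, we have
$$\Gamma_Q\le(\mathbb P_n+P)(|Z|I_{Q\setminus T})+U_0+\sum_{j\ge1}\Big(U_j-\frac{2^j\eta}{4C_0}\Big)^+.$$
The inequality $(v-a)^+\le v^pa^{1-p}$, valid for $v\ge0$ and $a>0$, now gives
$$E\Gamma_Q\le C\eta\Big\{1+\sum_{j\ge1}(j+1)^{dp/2}2^{-j(p-1)}\Big\}\le C\eta.$$
With (A.2) and (A.8), this proves the bound in expectation.

If $|Z|\le W$, replacing one observation changes $\Gamma$ by at most $CW/n$, by (A.1). The bounded differences inequality (Boucheron, Lugosi & Massart 2013, Theorem 6.2) gives $\Gamma\le E\Gamma+CW\sqrt{\tau/n}$ with probability at least $1-e^{-\tau}$. Substituting into (A.2) completes the proof. ∎

### Proof of Corollary 3.2

Here $\sigma\ge1$ and $\sigma^{-qd}=\lambda\sigma^d=\lambda^{q/(q+1)}$. A cube counted by $N$ lies within distance $\sigma^{-1}\sqrt{2\log(2/\lambda)}\le C$ of the support of $X$. Hence $N\le C\sigma^d$.

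At most $C\sigma^d$ cubes have $e_n(Q)>0$, and (3.3) gives $\sum_Qe_n(Q)^p\le(n\pi_0)^{1-p}$. Since $t\log^{d/2}(2+t)\le C(1+t^p)$, the last term of $\varepsilon$ is at most $C\{\lambda\sigma^d+(n\lambda)^{1-p}\}$. The first term is bounded by (3.1). ∎

### Proof of Theorem 3.3

*Part (a).* Divide $\mathcal Q_{\sigma_n}$ into $2^d$ classes according to the parities of the cube indices. Distinct cubes in one class are at distance at least $1/\sigma_n$. By (3.4), some class contains a finite family $\mathcal J$, with functions $g_Q$ feasible in (3.2), such that $g=\sum_{Q\in\mathcal J}g_Q1_Q$ satisfies
$$2^{-d-1}\rho_n\le\int g\,dP_X\le2^{(q+1)d}\rho_n.$$

Let $a(x)$ be the less likely treatment at $x$, with $a(x)=1$ in case of a tie. Fix $0<\beta\le1/8$. For $\omega\in\{-1,1\}^{\mathcal J}$, define $P_\omega$ with the given design as follows. If $X=x\in Q\in\mathcal J$, $g(x)>0$ and $A=a(x)$, set
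$$R=\tfrac12-\beta g(x)+4\beta g(x)^{1-p'}\,\xi\,I\{\omega_Q=a(x)\},\qquad\xi\sim\text{Bernoulli}\{g(x)^{p'}/2\}.$$
In all other cases set $R=1/2$. Rare large rewards of this kind are a standard device in heavy-tailed lower bounds (Bubeck, Cesa-Bianchi & Lugosi 2013).

The rewards are nonnegative. As $p(p'-1)=p'$, their conditional $L_p$ norm is at most $1/2+4\beta\le1$. Moreover, $\delta=\beta\omega_Qg$ on $Q\in\mathcal J$, and $\delta=0$ elsewhere. Hence $\Delta\ge1/\sigma_n$ wherever $\delta\neq0$, and
$$G(\sigma)\le\beta2^{(q+1)d}\sigma_n^{-qd}e^{-\sigma^2/\sigma_n^2}\le C\beta\sigma^{-qd}\qquad(\sigma>0).$$
For $\beta$ small enough, depending only on $d$, $q$ and $K$, every $P_\omega$ belongs to $\mathcal P$.

If $\omega$ and $\omega'$ differ only at $Q$, the total variation distance between the sample distributions satisfies
$$\operatorname{TV}(P_\omega^n,P_{\omega'}^n)\le\frac n2\int_Q\pi_*g^{p'}dP_X\le\frac12.$$
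For each $x\in Q$, the error probabilities of $\operatorname{sign}\hat f(x)$ under these two distributions therefore sum to at least $1/2$. Averaging over $\omega$, as in Assouad's method, gives
$$\max_\omega E_\omega\operatorname{Reg}(\hat f)\ge\frac\beta4\int g\,dP_X\ge\beta2^{-d-3}\rho_n.$$

When $p=2$, we may instead use Bernoulli rewards with the same conditional means. The Kullback–Leibler divergence between neighboring sample distributions is then at most $\frac{16}3n\int_Q\pi_*(2\beta g)^2dP_X\le1/3$. Pinsker's inequality again bounds the total variation distance by $1/2$.

*Part (b).* For $\lambda\ge2$ we have $N=0$ and $e_n(Q)/\lambda\le1/2$. Apply Theorem 3.1 with (3.1) and (3.4).

*Part (c).* The reverse of (3.3), with $\pi_0=1$, shows that $\min\{1/n,aP_X(Q')\}\le a^{1/p}e_n(Q')$ for $0\le a\le1$. Rescale to unit cubes. Since $w_Q\le\sum_{Q'}a_{QQ'}P_X(Q')$, for $\lambda\le1/n$ we have
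$$\lambda N\le\sum_Q\min(1/n,2w_Q)\le2\sum_{Q,Q'}a_{QQ'}^{1/p}e_n(Q')\le C\mathcal E_n(\sigma_n).$$
Theorem 3.1, together with (3.1), (3.4) and $e_n(Q)\le1$, gives the result. ∎

### Proof of Theorem 3.4

Let $s_j=E\hat s_j$. If $s_0=0$, then $Z=0$ almost surely and every rule has zero regret, so assume $s_0>0$. Both $\hat s_j$ and $s_j$ are nondecreasing in $j$, and $\hat s_j\le\sqrt m\,\hat s_0\le2^J\hat s_0$.

Fix $i\in\{0,\ldots,J\}$, and let $l^*$ be the least $l\ge1$ with $\hat s_i\le2^l\hat s_0$. Then $j^*=j_{l^*}$ satisfies
$$j^*\ge i,\qquad\hat s_{j^*}\le2^{l^*}\hat s_0\le2\hat s_i.$$
Let $\zeta_l$ be the centered average of $Z\operatorname{sign}f_l(X)$ over the third part, and define
$$D_1=\max_l(|\zeta_l|-2^l\hat s_0)^+,\qquad D_2=\max_j(s_j-4\hat s_j)^+.$$
The definition of $\hat l$ gives $\operatorname{Reg}(\tilde f)\le\operatorname{Reg}(f_{l^*})+2\hat s_i+D_1$.

With the penalty used for $f_{l^*}$, no cube is heavy. By (A.5) and the first inequality of (A.8), the expectation of $\operatorname{Reg}(f_{l^*})$ given the first part is at most $C\{G(2^{j^*-1})+s_{j^*}\}$. Since $G$ is nonincreasing and $s_{j^*}\le8\hat s_i+D_2$,
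$$E\operatorname{Reg}(\tilde f)\le C\{G(2^{i-1})+s_i+ED_1+ED_2\}.\tag{A.9}$$

To bound the last two terms, define $\chi(v)=E\min\{|Z|,Z^2/(mv)\}$ for $v>0$, and $\chi(0)=E|Z|$. Let $Z_1,\ldots,Z_m$ come from the first part, and let $Z_0$ be an independent copy. By exchangeability, with $0/0=0$,
$$E\chi(\hat s_0)\le\sqrt2\,E\frac{Z_0^2}{(Z_0^2+\cdots+Z_m^2)^{1/2}}=\frac{\sqrt2}{m+1}E(Z_0^2+\cdots+Z_m^2)^{1/2}\le3s_0.$$
The function $\chi$ is nonincreasing, and $\Pr(\hat s_0\le2s_0)\ge1/2$. Hence
$$\chi(s_0)\le2\chi(2s_0)\le4E\chi(\hat s_0)\le12s_0.$$

For $D_1$, condition on the first two parts, write $v=\hat s_0$, and split $Z$ at the level $|Z|=mv$. For $v>0$, the inequality $(t-a)^+\le t^2/a$ bounds the conditional mean of $D_1$ by
$$2E\{|Z|I(|Z|>mv)\}+\sum_{l\ge1}\frac{E\{Z^2I(|Z|\le mv)\}}{m2^lv}\le2\chi(v).$$
The bound $2\chi(v)$ is immediate for $v=0$. Thus $ED_1\le6s_0$.

For $D_2$, let $\check s_j$ be $\hat s_j$ computed with $ZI(|Z|\le ms_0)$ in place of $Z$. Then $\check s_j\le\hat s_j$ and $s_j\le E\check s_j+\chi(s_0)$. Deleting an observation changes $\check s_j$ by at most its truncated weight divided by $m$. The Efron–Stein inequality (Boucheron, Lugosi & Massart 2013, Theorem 3.1) therefore gives $\operatorname{Var}(\check s_j)\le s_0\chi(s_0)$.

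For each integer $b\ge0$ for which $\{j:2^bs_0\le s_j<2^{b+1}s_0\}$ is nonempty, let $j(b)$ be its least element. Every $j$ in this set satisfies
$$s_j-4\hat s_j\le2s_{j(b)}-4\hat s_{j(b)}\le4\chi(s_0)+4(E\check s_{j(b)}-\check s_{j(b)})-2^{b+1}s_0.$$
Using $(t-a)^+\le t^2/a$ again,
$$ED_2\le4\chi(s_0)+\sum_{b\ge0}\frac{16s_0\chi(s_0)}{2^{b+1}s_0}\le Cs_0.$$

Finally, Lemma A.1 gives $s_0\le s_i\le4\mathcal E_m(2^i)$. Since $m\ge n/5$, rescaling $g$ in (3.2) gives $\mathcal E_m\le5\mathcal E_n$. Substituting into (A.9) proves the first assertion. For the second, take $2^i=\min(\sigma_n,2^J)$ and use (3.1), (3.4) and $2^{-Jqd}\le C/n\le C\mathcal E_n(\sigma_n)$. ∎

### Proof of Corollary 4.1

Under the first condition, (3.3) gives $\mathcal E_n(\sigma)\le C(\sigma^{d_0}/n)^{1/2}$. Under the second, the reverse of (3.3) gives $\mathcal E_n(\sigma)\ge\min[1,\{\sigma^{d_0}/(Mn)\}^{1/2}]$. In each case, put $\sigma=\sigma_n=\rho_n^{-1/(qd)}$ and solve (3.4) for $\rho_n$. ∎

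### Proof of Corollary 4.2

For $j\ge0$, let $B_j=\{x:\|x\|\le M2^{j/\alpha},\ \pi_*(x)\ge2^{-j/\gamma}/M\}$, and put $B_{-1}=\emptyset$. The sets $L_j=B_j\setminus B_{j-1}$ cover $\mathbb R^d$ up to a $P_X$-null set, and $P_X(L_j)\le2^{2-j}$. For $\sigma\ge1$, the set $L_j$ meets at most $C\sigma^d2^{jd/\alpha}$ cubes. By (3.3) and Hölder's inequality,
$$\sum_{Q\in\mathcal Q_\sigma}e_n(Q\cap L_j)\le C2^{-j}\min\{1,(2^{jr_0}\sigma^d/n)^{1/p'}\}.$$
Sum over $j$, splitting at $2^{jr_0}\sigma^d=n$ if $r_0>p'$. This gives $\mathcal E_n(\sigma)\le C(\sigma^d/n)^{1/r}$. By (3.4), $\rho_n^{\,r+1/q}\le C/n$, which is the upper bound.

For the lower bound, put $\rho=n^{-q/(rq+1)}$. Let $u=\rho$ if $r=r_0$, and $u=1$ otherwise. Spread mass $u$ uniformly over $[0,\lceil u^{-1/\alpha}\rceil)^d$, and take $\pi=u^{1/\gamma}/2$ there. Put the remaining mass at $(-1,0,\ldots,0)$, and take $\pi=1/2$ outside the cube. Both events in (4.1) have probability at most $u$, and they have probability zero when $v<u$. Thus (4.1) holds.

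Let $\sigma$ be the least dyadic number with $\sigma^{-qd}\le\rho$, so that $\sigma^{-qd}\ge2^{-qd}\rho$. Each $Q\in\mathcal Q_\sigma$ inside the large cube has
$$n\pi_*P_X(Q)\le nu^{r_0}\sigma^{-d}\le u^{r_0}\rho^{-r}.$$
The reverse of (3.3) gives $\mathcal E_n(\sigma)\ge u\min\{1,(u^{-r_0}\rho^r)^{1/p'}\}=\rho$ in both cases. By (3.5), $\rho_n\ge c\rho$. ∎
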